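# Score Matching Uses the Lowest Possible Moment Order for Learning Polynomial Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A density whose logarithm is a polynomial of degree $m$ is determined by its moments up to order $m$. Score matching recovers such a density in polynomial time, but it reads moments of about twice that order. We show that none of the additional orders can be spared.

Unless $\mathrm{NP}=\mathrm{RP}$, the lowest moment order that allows learning in polynomial time is exactly $2m-2$ on $\mathbb R^d$, exactly $M+m-2$ under the base measure $\exp(-\sum_i x_i^M)$, and exactly $2m$ on the cube. With one order less, a constant $L^1$-error is out of reach at every inverse polynomial accuracy of the moments.

## 1 Motivation and General Idea

Finitely many moments are among the most common summaries of a data set. The principle of maximum entropy turns the moments up to order $m$ into a density proportional to $e^{-\theta}$, where $\theta$ is a polynomial of degree $m$. Within this family, similar moments imply a small $L^1$-difference, so higher moments are not needed to identify the density.

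They do help to compute it. Score matching [6] finds $\theta$ by solving linear equations whose coefficients are moments up to order $2m-2$. This leads to our question: *what is the lowest moment order from which a polynomial exponential family can be learned in polynomial time?*

We prove that it is the order used by score matching. The idea is as follows. Let a real variable $y$ have conditional density proportional to $e^{qy-y^m}$. Its conditional moments up to order $m-2$ satisfy no linear relation with coefficients polynomial in $q$. Hence they can be adjusted independently by changing the distribution of the field $q$.

We couple $m$ pairs of such variables by a weak interaction of degree $m$. By symmetry, a moment can detect the sign of the interaction only if it involves every pair. If its order is at most $2m-3$, it has order at most $m-2$ in each pair, and a suitable distribution of the fields cancels it. We generate this distribution by a private circuit, so that the sign consistent with the moments tells whether a Boolean formula is satisfiable.

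Continuous variables cause one further difficulty. A variable that stores a bit fluctuates, and accurate moments of its fluctuations reveal high powers of its neighbours. We therefore insert a layer of buffer variables, and show that it keeps the degree in $y$ from growing.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 develops the approach, Section 5 gives the main result, and Section 6 contains the proofs. Section 7 concludes.

## 2 Related Work

Montanari [13] and Bresler, Gamarnik and Shah [3] show that learning discrete graphical models from their sufficient statistics is intractable; see also Singh and Vishnoi [15]. Their reductions query the learner at freely chosen moment vectors. This does not extend to higher orders, where a valid input must also contain the correct higher moments of the model.

Jayakumar et al. [10] introduce computationally sufficient statistics. They learn Ising models from moments of order linear in the width, and they ask for the lowest order that allows tractable learning. For continuous models with a polynomial energy of degree $m$, they observe that order $2m$ suffices by score matching. We use their input model and answer the question for these continuous models.

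Pabbaraju et al. [14] study polynomial exponential families with base measure $\exp(-\sum_i x_i^{m+1})$. They prove that score matching has polynomial sample complexity. For $m=7$, they encode satisfiability in a polynomial energy and show that evaluating the likelihood and its gradient is NP-hard. That result concerns a class of optimization methods. Ours concerns all algorithms and all orders below that of score matching. We know of no earlier lower bound for these families beyond the order of the sufficient statistics.

Our upper bound is score matching, with boundary weights as in [7] on the cube. We include a stability proof that covers all three families. Our lower bound uses the private circuits of Ishai, Sahai and Wagner [9]. Witnesses whose local views can be simulated are a known tool in zero knowledge [8] and in the hardness of quantum marginal problems [4]. We also use symmetrization [12], Birkhoff's contraction theorem [2], and a parity gadget in the style of [5].

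## 3 Problem Formulation

We identify a polynomial with its vector of coefficients.

**Definition 1 (Polynomial Exponential Families).** Fix a degree $m\ge2$ and one row of the table. For $d,B\ge2$, the class $\mathcal E(d,B)$ consists of the densities $p_\theta\propto e^{-V}$ on $\Omega^d$ such that $\deg\theta\le m$, $\theta(0)=0$ and $\|\theta\|_\infty\le B$.

| Family | $\Omega$ | Energy $V$ | Conditions | $k^*$ |
|---|---|---|---|---|
| (F1) | $\mathbb R$ | $\theta$ | $M=m\ge4$ even, $\theta\ge B^{-1}\sum_i x_i^m-B$ | $2m-2$ |
| (F2) | $\mathbb R$ | $\sum_i x_i^M+\theta$ | $M>m$ even | $M+m-2$ |
| (F3) | $[-1,1]$ | $\theta$ | $M=m$ | $2m$ |

The family of [14] is (F2) with $M=m+1$. Both $m$ and $M$ are constants. We write $\mathrm{poly}$ for a quantity bounded by $(dB)^{O(1)}$.

**Definition 2 (Moment Table).** A $(k,\tau)$-table of a density $p$ lists, for every $|\alpha|\le k$, a rational number within $\tau$ of $\mathrm E_p[x^\alpha]$.

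**Problem 1 (Learning from Moments).** Given $d$, $B$ and a $(k,\tau)$-table of some $p_\theta\in\mathcal E(d,B)$, find a polynomial $\hat\theta$ of degree at most $m$ such that $\|p_{\hat\theta}-p_\theta\|_{L^1}\le\varepsilon$.

We seek the lowest $k$ for which this is possible in polynomial time with an inverse polynomial $\tau$.

## 4 Approach by Indistinguishable Conditional Densities

Subsection 4.1 gives the estimates behind the upper bound. Subsections 4.2 and 4.3 give the analytic and the combinatorial part of the lower bound, and Subsection 4.4 combines them.

### 4.1 From Moments to Coefficients

Let $\mu_p$ be the vector of moments of $p$ up to order $m$. The following standard estimate shows that order $m$ suffices if computation is free.

**Lemma 1.** Let $p=p_\theta$ and $p'=p_{\theta'}$ belong to $\mathcal E(d,B)$. Then $\mathrm E_p\|x\|_2^j\le\mathrm{poly}$ for every fixed $j$, and
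$$\|p-p'\|_{L^1}^2\le\langle\theta'-\theta,\ \mu_p-\mu_{p'}\rangle .$$

Put $\omega_i=1$ if $\Omega=\mathbb R$, and $\omega_i=1-x_i^2$ on the cube. Integration by parts gives the score matching equations
$$\mathrm E_p[\omega_i\,x^\alpha\,\partial_iV]=\mathrm E_p[\partial_i(\omega_i x^\alpha)],\qquad |\alpha|\le m-1. \tag{1}$$
They are linear in $\partial_i\theta$ and involve moments up to order $k^*$. They are also well conditioned.

**Lemma 2.** For every $p\in\mathcal E(d,B)$, every $i$ and every polynomial $h$ of degree at most $m-1$,
$$\|h\|_\infty\le\mathrm{poly}\cdot\mathrm E_p[\omega_ih^2]^{1/2},$$
where $\|h\|_\infty$ is the largest absolute value of a coefficient of $h$.

### 4.2 Two Conditional Densities

From now on, set
$$k=k^*-1,\qquad r=k^*-m .$$
Thus $r=M-2$ if $\Omega=\mathbb R$, and $r=m$ on the cube. Let $A_j(q)=\int_\Omega y^je^{qy-y^M}dy$. The value of the threshold comes from the next lemma.

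**Lemma 3.** The functions $q^aA_j(q)$ with $a\ge0$ and $0\le j\le r$ are linearly independent on every nondegenerate interval.

Consider $2m$ *sites*, arranged in the pairs $\{1,2\},\dots,\{2m-1,2m\}$. Site $i$ has a variable $y_i\in\Omega$ and $R$ real *buffers* $z_a$. Let $q_i(z)$ be the mean of these buffers. Define
$$\Delta(y)=\prod_{i=1}^m(y_{2i-1}-y_{2i}),\qquad 
\varphi_\delta(y\mid z)\propto\exp\Big(-\sum_iy_i^M+\delta\Delta(y)+\langle q(z),y\rangle\Big).$$
This is a density for $|\delta|\le2^{-m-1}$. We write $\mathrm E_\delta[\,\cdot\mid z]$ for its expectation.

A *swap* $g$ exchanges the two sites in some of the pairs, together with all their variables. It is even or odd according to the number of these pairs. A function $W$ is *alternating* if $W\circ g=\operatorname{sgn}(g)W$ for all swaps. For example, $\Delta$ is alternating.

Let $\mathcal W$ be the span of the monomials $y^\beta z^\alpha$ that have $\beta_i\le r$ and contain at most $r$ distinct buffers of site $i$, for every $i$. The exponents of the buffers are unrestricted.

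**Lemma 4 (No Separating Polynomial).** There are an integer $R$ and a rational $\delta\in(0,2^{-m-1}]$ such that, for every nonzero alternating $W\in\mathcal W$, the function $z\mapsto\mathrm E_\delta[W\mid z]$ takes a positive and a negative value on $[-1,1]^{2mR}$.

We fix these $R$ and $\delta$. They depend only on the family.

### 4.3 Private Circuits

Bits take values in $\{\pm1\}$. A *sharing* of a bit is a list of bits whose product is that bit.

**Theorem 1 (Ishai, Sahai and Wagner [9]).** For every $t$, a Boolean circuit of size $S$ can be transformed in polynomial time into a circuit of size $O(t^2S)$, with gates of fan-in at most two and uniform random bits, that has the following properties. Suppose each input bit is supplied as an independent uniform sharing of length $2t+1$. Then the new circuit outputs a sharing of the original output, and the joint law of any $t$ of its wires does not depend on the input.

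To recover a bit from a sharing $\varsigma_1,\dots,\varsigma_{2t+1}$, we use pairwise masks as in [9]. Introduce independent uniform bits $\nu_{ii'}=\nu_{i'i}$ for $i\ne i'$. Row $i$ is the list consisting of $\varsigma_i$ and all $\nu_{ii'}$. A *decoder* concatenates the rows and computes the running products, one gate at a time. Its last running product is the shared bit. The masks and running products are its *internal bits*.

**Lemma 5.** Consider a product of at most $j$ internal bits of a decoder. Its average over the masks is zero, or a product of at most $2j$ shares, or the shared bit times such a product.

### 4.4 Hard Instances

**Proposition 1.** There is a constant $c_0$, depending only on the family, such that the following holds for every fixed integer $L\ge1$. A randomized polynomial-time algorithm maps each 3-CNF formula $\phi$ of sufficiently large length $n$ to two densities $p_+,p_-\in\mathcal E(d,B)$ with $dB\le n^{c_0}$ and to a table $T$, such that:

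1. Under $p_\pm$, the conditional density of $2m$ specified coordinates $y$ given all the others is $\varphi_{\pm\delta}(y\mid z)$. Here $z$ is a rescaled subvector of the other coordinates, and $\|z\|_\infty\le2$ with probability at least $1/2$.
2. With probability at least $0.99$, $T$ is a $(k,n^{c_0-L})$-table of $p_+$ if $\phi$ is satisfiable, and of $p_-$ otherwise.

## 5 The Lowest Computationally Sufficient Order

**Theorem 2.** Fix one of the families (F1)–(F3).

1. There are a constant $C$ and a polynomial-time algorithm with the following property. For every $\varepsilon\in(0,1)$ and every $(k^*,(\varepsilon/(dB))^C)$-table of $p_\theta\in\mathcal E(d,B)$, it returns $\hat\theta$ with
$$\|p_{\hat\theta}-p_\theta\|_{L^1}\le\varepsilon\qquad\text{and}\qquad\|\hat\theta-\theta\|_\infty\le\varepsilon .$$
2. There is a constant $\varepsilon_0>0$ such that the following holds for every $C>0$. Suppose a randomized algorithm runs in time polynomial in $d$, $B$ and the input length. Suppose that, for every $(k^*-1,(dB)^{-C})$-table of every $p_\theta\in\mathcal E(d,B)$, it solves Problem 1 with error $\varepsilon_0$ with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$. The same holds if the requirement is $\|\hat\theta-\theta\|_\infty\le\varepsilon_0$ instead.

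For example, quartic densities on $\mathbb R^d$ need sixth moments, and quadratic densities on the cube need fourth moments. The family of [14] needs order exactly $2m-1$.

In every case $k^*-1\ge m$. Hence the theorem also excludes every efficient estimator based on approximate sufficient statistics, even though the model is well specified.

## 6 Proofs

### 6.1 Moment Bounds and Conditioning

**Proof of Lemma 1.** The moment bound is trivial on the cube. On $\mathbb R^d$ there is $\Lambda\le\mathrm{poly}$ such that $V\ge\|x\|_2^2/\Lambda-\Lambda$ everywhere and $V\le\Lambda$ on $[0,1]^d$. Therefore
$$\mathrm E_p\exp\big(\|x\|_2^2/(2\Lambda)\big)\le e^{2\Lambda}(2\pi\Lambda)^{d/2}.$$
Integrating the resulting tail bound gives the moment bound. By Pinsker's inequality,
$$\|p-p'\|_{L^1}^2\le \mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=\int(p-p')(\theta'-\theta).\qquad\square$$

**Proof of Lemma 2.** Fix $|\alpha|\le m-1$. Let $\chi=1$ on $\mathbb R^d$. On the cube, let $\chi$ be the product of $(1-x_j^2)^m$ over $j\in\operatorname{supp}\alpha\cup\{i\}$.

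We have $\mathrm E_p\chi\ge1/\mathrm{poly}$. Indeed, on the cube the conditional log-density of each coordinate is $\Lambda$-Lipschitz for some $1\le\Lambda\le\mathrm{poly}$, so the conditional density is at most $e\Lambda$. With probability at least $1/2$, all coordinates occurring in $\chi$ are then at distance at least $1/(4em\Lambda)$ from $\pm1$.

Integration by parts has no boundary terms and gives
$$\mathrm E_p[\chi\,\partial^\alpha h]=(-1)^{|\alpha|}\,\mathrm E_p\big[h\,\partial^\alpha(\chi p)/p\big].$$
The function $\partial^\alpha(\chi p)/p$ is $\omega_i$ times a polynomial of bounded degree with coefficients at most $\mathrm{poly}$. By Cauchy–Schwarz and Lemma 1, the right side is at most $\mathrm{poly}\cdot\mathrm E_p[\omega_ih^2]^{1/2}$ in absolute value.

Also, $\partial^\alpha h$ equals $\alpha!\,h_\alpha$ plus terms involving coefficients of higher degree. Hence
$$|h_\alpha|\le\mathrm{poly}\cdot\Big(\mathrm E_p[\omega_ih^2]^{1/2}+\max_{|\beta|>|\alpha|}|h_\beta|\Big).$$
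Downward induction over the $m$ values of $|\alpha|$ proves the claim. $\square$

### 6.2 Independence of Conditional Moments

**Proof of Lemma 3.** By analyticity, a nontrivial relation on an interval holds for all real $q$. It has the form
$$\sum_{a=0}^{a_0}q^a\int_\Omega P_a(y)\,e^{qy-y^M}dy=0, \tag{2}$$
where $P_{a_0}\neq0$ and $\deg P_a\le r$ for $a<a_0$. We show by induction on $a_0$ that this is impossible, whatever the degree of $P_{a_0}$. For $a_0=0$ this is the uniqueness of the Laplace transform.

Let $a_0\ge1$. If $\Omega=[-1,1]$, multiply (2) by $q^{1-a_0}e^{-|q|}$ and let $q\to\pm\infty$. This gives $P_{a_0}(\pm1)=0$, so $\deg P_{a_0}\ge2$.

On either domain we can now integrate the top term by parts without boundary terms. The result is a relation of the form (2) with top index $a_0-1$ and top polynomial
$$My^{M-1}P_{a_0}-P_{a_0}'+P_{a_0-1}.$$
The first summand has degree at least $M-1=r+1$ on $\mathbb R$, and at least $m+1=r+1$ on $[-1,1]$. Its degree exceeds those of the other two summands. So the new top polynomial is nonzero, contrary to the induction hypothesis. $\square$

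### 6.3 Absence of Separating Polynomials

**Proof of Lemma 4.** First consider one site. Put $\bar A_j=A_j/A_0$, and let $\bar\sigma$ be the mean of $\sigma\in\{\pm1\}^R$. We claim that, for large $R$, the functions
$$\sigma\mapsto\sigma^S\bar A_j(\bar\sigma),\qquad |S|\le r,\quad 0\le j\le r, \tag{3}$$
are linearly independent, where $\sigma^S=\prod_{a\in S}\sigma_a$.

By Lemma 3, the functions $q^a\bar A_j(q)$ with $a,j\le r$ have a nonsingular Gram matrix on each of the four quarters of $[-1,1]$. By convergence of Riemann sums, for large $R$ they are independent on the points of $-1+(2/R)\mathbb Z$ in each quarter.

Suppose $\sum_jP_j(\sigma)\bar A_j(\bar\sigma)=0$, where the $P_j$ are multilinear of degree at most $r$. Fix any $\sigma^*$. At least $R/2$ of its coordinates are equal. Flip a uniformly random $i$-subset of these coordinates. The mean of $P_j$ is then a polynomial in $i$ of degree at most $r$, equal to $P_j(\sigma^*)$ at $i=0$. Meanwhile $\bar\sigma$ is an affine function of $i$, and it runs through all grid points of at least one quarter. So all these polynomials vanish, and $P_j(\sigma^*)=0$ for every $j$. This proves the claim.

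For $\delta=0$ the variables $y_i$ are conditionally independent. Taking tensor products of (3) gives a constant $\gamma>0$ such that
$$\max_{\sigma\in\{\pm1\}^{2mR}}\Big|\sum_{S,\beta}v_{S,\beta}\,\sigma^S\,\mathrm E_0[y^\beta\mid\sigma]\Big|\ge\gamma\|v\|_1 \tag{4}$$
for all vectors $v$. Here $\beta_i\le r$, and $S$ contains at most $r$ buffers of each site.

By continuity, there are a rational $\delta\in(0,2^{-m-1}]$ and a nonempty open set $O\subset(0,1)^{2mR}$ near $(1,\dots,1)$ such that
$$\big|\mathrm E_{\pm\delta}[y^\beta\mid\sigma\odot c]-\mathrm E_0[y^\beta\mid\sigma]\big|\le\gamma/2 \tag{5}$$
for all such $\sigma,\beta$ and all $c\in O$. The symbol $\odot$ denotes the coordinatewise product.

Let $W\in\mathcal W$ be nonzero and alternating. Choose $c\in O$ with $W(\cdot,c)\ne0$. Then $W(y,\sigma\odot c)=\sum v_{S,\beta}\sigma^Sy^\beta$ with $v\ne0$. By (4) and (5), there is a point $z=\sigma\odot c$ at which $\mathrm E_\delta[W\mid z]$ and $\mathrm E_{-\delta}[W\mid z]$ are nonzero and have the same sign. For an odd swap $g$, a change of variables gives
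$$\mathrm E_\delta[W\mid gz]=-\mathrm E_{-\delta}[W\mid z].$$
Thus the signs at $z$ and $gz$ are opposite. $\square$

### 6.4 Decoders

**Proof of Lemma 5.** Mark a row if one of the chosen running products ends in it, or if it contains one of the chosen masks. At most $2j$ rows are marked. Each unmarked row enters the product as a whole, an even or an odd number of times.

If two unmarked rows have different parities, their common mask occurs to an odd power. Whenever a mask occurs to an odd power, the average is zero. In the remaining case the product is a product of shares, and it contains the shares of all unmarked rows or of none. $\square$

### 6.5 Construction of the Hard Instances

**Proof of Proposition 1.** Set
$$c_1=3k(M+1),\qquad D=L+c_1,\qquad t=3L+6k,\qquad J=n^2,\qquad \eta=n^{-5}.$$
Two further integer constants $\kappa$ and $N$ are chosen in Step 2. Constants in $O(\cdot)$ may depend on $L$ and the family, but not on $n$ or $\phi$.

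**Step 1 (Spins and ports).** A *spin* is a rescaled coordinate $u$ with its own energy $KF(u)$.

- On $\mathbb R$, take $u=x/n^4$, $K=n^{4M}$ and $F(u)=u^M-\frac M2u^2+\frac M2-1$. Then $KF(u)$ is $x^M$ plus a quadratic polynomial.
- On the cube, take $u=x$, $K=n^{16}$ and $F(u)=1-u^2$.

In both cases $K\ge n^{16}$, $F(\pm1)=0$ and $F(u)\ge(u^2-1)^2$. The spin is *in its well* if $\big||u|-1\big|\le\eta$. Let $\lambda$ be the law of $|u|$ under the density proportional to $e^{-KF}$, conditioned on this event.

Each buffer is a rescaled coordinate $z_a=nx$ and has $N$ *ports*. Port $j$, attached to buffer $a(j)$, is a chain of spins $u_{j,1},\dots,u_{j,L}$ with interaction energy
$$-\frac\kappa N z_{a(j)}u_{j,1}-J\sum_{i=1}^Lu_{j,i}u_{j,i+1}.$$
The end spin $u_{j,L+1}$ is supplied in Step 3.

For a monomial $f$ of degree at most $k$ in $L$ variables, put
$$\Gamma_f(z,\ell_{L+1})=\int f(\ell_1,\dots,\ell_L)\exp\Big(\frac{\kappa z\ell_1}N+J\sum_{i=1}^L(\ell_i\ell_{i+1}-1)\Big)\,d\lambda^{\otimes L}.$$
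Let $G_f(z)=\Gamma_f(z,1)/\Gamma_f(0,1)$ and $G=G_1$. The function $G_f(z)$ is an average of $e^{\kappa z\ell_1/N}$. Hence it is entire, and
$$G_f(z)=e^{\kappa z/N}\big(1+O(n^{-2})\big)\qquad\text{for complex }|z|\le n^3. \tag{6}$$

The two ends of a chain almost decouple. For real $|z|\le n$ and $\ell$ in the support of $\lambda$,
$$\Gamma_f(z,\ell)=G_f(z)\,\Gamma_f(0,\ell)\,\big(1+O(n^{-L})\big). \tag{7}$$
To see this, recall Birkhoff's theorem [2]. If the logarithmic cross ratios of a positive kernel are at most $\rho$, its integral operator contracts the oscillation of $\log(h/h')$, for positive $h,h'$, by the factor $\tanh(\rho/4)$.

The functions $\Gamma_f(z,\cdot)$ and $\Gamma_f(0,\cdot)$ arise from $e^{\kappa z\ell/N}$ and $1$ by applying $L$ such operators with $\rho\le4J\eta^2$. The positive one-variable factors of $f$ do not affect cross ratios. The initial oscillation is at most one, and $J\eta^2\le1/n$. This proves (7).

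**Step 2 (Weights on the ports).** For $b\in\{+,-\}$, define
$$U_b(y,z)=\sum_iy_i^M-b\delta\Delta(y)-\langle q(z),y\rangle+\frac\kappa2\|z\|_2^2+\sum_a(z_a/n)^M,$$
where the last sum is omitted on the cube. Given a sign $s_j$ for each port, let $w_a$ be the sum of the signs at buffer $a$. Let $Q^b_w$ be the law on $\{\|z\|_\infty\le n\}$ with density proportional to
$$e^{-U_b(y,z)}\prod_jG(s_jz_{a(j)}). \tag{8}$$
This expression depends on $s$ only through $w$. By (6), it has Gaussian tails uniformly in $n$, and its integral lies between two positive constants.

Let $\mathcal W_D\subset\mathcal W$ consist of the polynomials of degree at most $D$ in each buffer, with a fixed norm. By Lemma 4 and compactness, there is $\gamma'>0$ such that every alternating $W\in\mathcal W_D$ of norm one satisfies
$$\max_{\zeta\in[-1,1]^{2mR}}\mathrm E_\delta[W\mid\zeta]\ge4\gamma'.$$
Consider the law with density proportional to
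$$\exp\Big(-\sum_iy_i^M+\delta\Delta(y)+\langle q(z),y\rangle-\frac\kappa2\|z-\zeta\|_2^2\Big). \tag{9}$$
As $\kappa\to\infty$, it concentrates at $z=\zeta$, and its moments converge to the conditional moments at $\zeta$. The convergence is uniform for $\zeta\in[-1,1]^{2mR}$.

Fix $\kappa$ so large that the error for $W$ is at most $\gamma'$, and that (9) gives probability at least $3/4$ to $\|z\|_\infty\le2$. Fix $N$ so large that restricting $\zeta$ to the grid of points $w/N$ loses at most another $\gamma'$.

By (6) and dominated convergence, the moments of $Q_w^+$ tend to those of (9) with $\zeta=w/N$ as $n\to\infty$. So for large $n$ we have $\max_w\mathrm E_{Q_w^+}W\ge\gamma'$ for every such $W$. By the separating hyperplane theorem, some mixture $\sum_w\pi_wQ_w^+$ gives mean zero to every alternating $W\in\mathcal W_D$. By averaging, we may take $\pi$ invariant under even swaps.

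All integrals involved have constant dimension and can be computed to any inverse polynomial accuracy by quadrature. A linear program of constant size then gives such a mixture up to an error $O(n^{-D})$ in these means.

Divide each $\pi_w$ by the integral of (8) and by the number of sign vectors with sums $w$. Multiply by $n^D$ and round to positive integers. This gives weights $\rho_+(s)=O(n^D)$ that depend only on $w$ and are invariant under even swaps. Put $\rho_-=\rho_+\circ g$ for an odd swap $g$.

Let $Q^b$ be the law of $(s,y,z)$ proportional to $\rho_b(s)$ times (8). Then $Q^+$ is invariant under even swaps, and every odd swap maps it to $Q^-$. Therefore $\mathrm E_{Q^+}W-\mathrm E_{Q^-}W$ is twice the $Q^+$-mean of the alternating polynomial $2^{-m}\sum_g\operatorname{sgn}(g)\,W\circ g$. We obtain
$$|\mathrm E_{Q^+}W-\mathrm E_{Q^-}W|=O(n^{-D})\,\|W\|\qquad\text{for all }W\in\mathcal W_D. \tag{10}$$

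**Step 3 (The energy).** Take a circuit with the following inputs: a *branch* bit $b$, an assignment $\xi$ for $\phi$, a string $\xi'$ of $n$ bits, the port signs $s$, and an integer $\iota\ge0$ with $O(\log n)$ bits, enough to represent every weight. It outputs $+1$ exactly when $\iota<\rho_b(s)$ and one of the following holds:

- $b=+$ and $\xi$ satisfies $\phi$;
- $b=-$ and all bits of $\xi$ and $\xi'$ equal $1$.

Apply Theorem 1. Attach a decoder to the output sharing and one to the input sharing of each $s_j$. Represent every wire and every internal bit by a spin. The last running product of the decoder of $s_j$ is the end spin $u_{j,L+1}$. The last running product $u$ of the output decoder receives the energy $-Ju$.

For each gate, let $\mathbf u$ be the triple of its two input spins and its output spin, repeating the input if the fan-in is one. For each of the four triples $\mathbf e$ in its truth table, add an auxiliary spin $v_{\mathbf e}$. The gate receives the energy
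$$-J\sum_{\mathbf e}(1+v_{\mathbf e})(\langle\mathbf e,\mathbf u\rangle-2). \tag{11}$$
On signs, this equals $-2J$ if $\mathbf u$ is in the truth table and $v_{\mathbf e}=1$ precisely for $\mathbf e=\mathbf u$. Otherwise it is nonnegative.

Let $H$ be the sum of all terms with the factor $J$, including those of the chains. It is quadratic, with $O(n)$ terms in $O(n)$ spins. Call a sign pattern *valid* if it minimizes the energy of every gate, of every chain link and of the output. Every other pattern has energy larger by at least $2J$. Valid patterns correspond bijectively to choices of an accepted input, its sharings, the random bits and the masks.

Define $p_b\propto e^{-V_b}$ by
$$V_b=U_b(y,z)+K\sum_vF(u_v)+H(u)-\frac\kappa N\sum_jz_{a(j)}u_{j,1},$$
where $v$ runs over all spins.

In the original coordinates, $V_b$ is a quadratic polynomial plus $-b\delta\Delta(y)$, plus $\sum_ix_i^M$ on $\mathbb R^d$ or $\sum_iy_i^m$ on the cube. In (F1) we have $|\delta\Delta|\le\frac12\sum_iy_i^m$, which gives the growth condition. After dropping the constant term, we get $p_b\in\mathcal E(d,B)$ with $dB\le n^{c_0}$ for large $n$. The exponent $c_0$ does not depend on $L$, and we take $c_0\ge4k+1$. The conditional density of $y$ is $\varphi_{b\delta}(y\mid z)$.

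**Step 4 (Restriction to valid patterns).** Integrate out $y$ and $z$. Apart from $K\sum_vF(u_v)$, the remaining energy is at most $n^4(1+\|u\|_\infty^2)$ in absolute value. If some spin is outside its well, then
$$K\sum_vF(u_v)\ge\tfrac13K\eta^2(1+\|u\|_\infty^2)\ge\tfrac13n^6(1+\|u\|_\infty^2).$$
Use half of this energy to dominate the other terms and half to integrate over $u$. The event then has unnormalized weight at most $e^{-n^5}$. Its complement has weight at least $K^{-O(n)}e^{-3n^4}$.

When all spins are in their wells, write $u=\sigma\odot\ell$ with signs $\sigma$ and magnitudes $\ell$. The absolute changes of the terms of $H$ between $\sigma$ and $\sigma\odot\ell$ sum to
$$O(nJ\eta)\le1/n. \tag{12}$$
Moreover, the integral over $(y,z)$ lies between two positive constants. So invalid patterns have probability at most $2^{O(n)}e^{-2J}$.

Given spins in their wells, the law of $(y,z)$ has uniform Gaussian tails. It is within $o(1)$ in total variation of a law (9) or of its image under a swap. This completes assertion 1. It also shows that $\|z\|_\infty>n$ has exponentially small probability.

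Let $P_b$ be $p_b$ conditioned on the event that all spins are in their wells, the pattern is valid, its branch is $b$, and $\|z\|_\infty\le n$. The law $P_-$ is always defined, and $P_+$ is defined if $\phi$ is satisfiable.

If $\phi$ is unsatisfiable, every valid pattern has branch $-$. If $\phi$ is satisfiable, the free string $\xi'$ makes branch $+$ at least $2^n$ times more numerous. By Cauchy–Schwarz and Lemma 1, the moments up to order $k$ of $p_-$ and $P_-$ differ by an exponentially small amount in the first case. The same holds for $p_+$ and $P_+$ in the second case.

Steps 5 and 6 show that, for satisfiable $\phi$ and every monomial $f$ of degree at most $k$ in $(y,z,u)$,
$$\mathrm E_{P_+}f-\mathrm E_{P_-}f=O(n^{-L}). \tag{13}$$

**Step 5 (Integrating out the spins).** We have $\mathrm E_{P_b}f=I_b(f)/I_b(1)$, where
$$I_b(f)=\mathrm E_{\sigma,\ell}\Big[e^{H(\sigma)-H(\sigma\odot\ell)}\int f\,\exp\Big(-U_b+\frac\kappa N\sum_jz_{a(j)}u_{j,1}\Big)dy\,dz\Big]. \tag{14}$$
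Here $\sigma$ is uniform on the valid patterns of branch $b$, the magnitudes are independent with law $\lambda$, and $\|z\|_\infty\le n$. In particular, $s$ has law proportional to $\rho_b$.

Write $f=y^\beta z^\alpha f_0\prod_jf_j$, where $f_j$ involves $u_{j,1},\dots,u_{j,L}$ and $f_0$ involves the remaining spins. Let $X$ be the set of ports $j$ such that $f$ contains a spin of chain $j$, or an internal or auxiliary spin of its decoder. Let $H_0$ be $H$ without the chain terms. By (7),
$$I_b(f)=\mathrm E_\sigma\Big[\Psi_f(\sigma)\int y^\beta z^\alpha\prod_jG_{f_j}(s_jz_{a(j)})\,e^{-U_b}\,dy\,dz\Big]+O(n^{-L}),$$
where
$$\Psi_f(\sigma)=\prod_js_j^{\deg f_j}\cdot\mathrm E_\ell\Big[f_0(\sigma\odot\ell)\,e^{H_0(\sigma)-H_0(\sigma\odot\ell)}\prod_j\Gamma_{f_j}(0,\ell_{j,L+1})\Big].$$
By (12), $\Psi_f=O(1)$ and $\Psi_1=1+O(1/n)$.

We claim that there is a function $\psi_f$ such that, for every accepted input of either branch,
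$$\mathrm E[\Psi_f(\sigma)\mid\text{input}]=\psi_f(s_X)+O(n^{-L}). \tag{15}$$

First consider a gate of a decoder, with sign triple $\boldsymbol\sigma$. Its truth table is a group under $\odot$. Substituting $\mathbf e\odot\boldsymbol\sigma$ for $\mathbf e$ in (11) gives the energy for the triple $(1,1,1)$, with the four auxiliary magnitudes permuted. These magnitudes are independent and identically distributed. So the gate creates no dependence on $\sigma$, unless one of its auxiliary spins occurs in $f$. The output term creates none either, since its sign is $+1$.

Next consider the part of $H_0(\sigma)-H_0(\sigma\odot\ell)$ that comes from the gates of the private circuit. Replace its exponential by the Taylor polynomial of degree $L-1$. By (12), the error is $O(n^{-L})$. Each term of the expansion involves fewer than $L$ gates. The signs of all spins of a gate are determined by its three wires.

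Apart from the factor $\prod_js_j^{\deg f_j}$, each term of the resulting approximation of $\Psi_f$ is thus a function of at most $3L$ wires and at most $3k$ further bits arising from $f$. These further bits are wires, or internal bits of the output decoder or of the decoders in $X$.

Expand each such function in products of bits, average over the masks, and apply Lemma 5. The result is a linear combination of terms, each a product of signs in $s_X$ times a product of at most $3L+6k=t$ wires. By Theorem 1, the mean of a product of at most $t$ wires does not depend on the input. This proves (15).

Every $s$ occurs in an accepted input, so $\psi_f=O(1)$. Also, $\psi_1$ is a constant equal to $1+O(1/n)$. Consequently
$$\mathrm E_{P_b}f=\psi_1^{-1}\,\mathrm E_{Q^b}\Phi+O(n^{-L}),\qquad
\Phi=\psi_f(s_X)\,y^\beta z^\alpha\prod_{j\in X}\frac{G_{f_j}}{G}(s_jz_{a(j)}). \tag{16}$$
Neither $\Phi$ nor $\psi_1$ depends on $b$.

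**Step 6 (Eliminating the port signs).** Let $X_i$ be the set of ports in $X$ at site $i$, and let $|\alpha_i|$ be the degree of $z^\alpha$ in the buffers of that site. Then
$$\sum_{i=1}^{2m}\big(\beta_i+|\alpha_i|+|X_i|\big)\le k=r+m-1.$$
If some pair contributes zero to this sum, $\Phi$ is invariant under swapping that pair. In that case $\mathrm E_{Q^+}\Phi=\mathrm E_{Q^-}\Phi$, and (13) follows. Otherwise each of the $m$ pairs contributes at least one, so
$$\beta_i+|\alpha_i|+|X_i|\le r\qquad\text{for every site }i. \tag{17}$$

Call a buffer *touched* if it occurs in $z^\alpha$ or has a port in $X$. Given $w$, the vector $s$ is uniform subject to its sums and independent of $(y,z)$. The probability of a given value of $s_X$ is a polynomial in $w$. Its degree in $w_a$ is at most the number of ports of $X$ at buffer $a$.

We may therefore replace $\Phi$ by a sum of $O(1)$ terms $w^\gamma y^\beta h_\gamma(z)$, where the multi-index $\gamma$ obeys these degree bounds. Each $h_\gamma$ depends only on touched buffers. By (6), it is analytic and $O(n^{3k})$ on the polydisc of radius $n^3$.

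The density (8) equals $\Theta_b(y,z)\exp\big(\sum_aw_a\vartheta(z_a)\big)$, where
$$\vartheta(z)=\tfrac12\log\frac{G(z)}{G(-z)},\qquad \Theta_b=e^{-U_b}\prod_a\big(G(z_a)G(-z_a)\big)^{N/2}.$$
By (6) and Cauchy's estimate, $\vartheta'=\kappa/N+o(1)$ for complex $|z|\le n^3/2$. Integration by parts in $z_a$ gives, for a function $Y(y,z)$,
$$w_a\,\mathrm E_{Q_w^b}Y=\mathrm E_{Q_w^b}[\mathcal D_aY]+\text{boundary terms},$$
where
$$\mathcal D_aY=-\partial_{z_a}\Big(\frac{Y}{\vartheta'(z_a)}\Big)-\frac{Y}{\vartheta'(z_a)}\,\partial_{z_a}\log\Theta_b .$$
The boundary terms lie at $z_a=\pm n$. They are exponentially small for the polynomially bounded functions used here.

If buffer $a$ belongs to site $i$, then $\partial_{z_a}\log\Theta_b$ is $y_i/R$ plus an analytic function of $z_a$ of size $O(n^{3M})$. Thus $\mathcal D_a$ depends on neither $b$ nor $w$. It raises the degree in $y_i$ by at most one, and it involves no buffer other than $z_a$.

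Remove all factors $w_a$ in this way. This takes at most $|X_i|$ applications at site $i$, and at most $k$ in total. Up to an exponentially small error,
$$\mathrm E_{Q^b}\Phi=\mathrm E_{Q^b}\sum_{\beta'}y^{\beta'}\tilde h_{\beta'}(z),$$
with the same functions $\tilde h_{\beta'}$ for both values of $b$. By (17), we have $\beta'_i\le r$, and each $\tilde h_{\beta'}$ depends on at most $r$ buffers of each site. Halving the radius at each application of Cauchy's estimate shows that $\tilde h_{\beta'}$ is analytic and $O(n^{c_1})$ on the polydisc of radius $n^2$.

Truncate the Taylor series of $\tilde h_{\beta'}$ at degree $D$ in each variable. On $\|z\|_\infty\le n$ the error is $O(n^{c_1-D})=O(n^{-L})$. The resulting polynomial $W$ belongs to $\mathcal W_D$ and has norm $O(n^{c_1})$. By (10),
$$\mathrm E_{Q^+}\Phi-\mathrm E_{Q^-}\Phi=O(n^{-L}).$$
Together with (16), this proves (13).

**Step 7 (Computing the table).** The moments of $P_-$ can be estimated from (14) without solving $\phi$. To sample $\sigma$, choose $s$ with probability proportional to $\rho_-(s)$, choose $\iota<\rho_-(s)$ uniformly, and run the circuit and the decoders on branch $-$ with fresh randomness. Sample the magnitudes from $\lambda$ on a polynomially fine grid. Compute the integral over $(y,z)$, which has constant dimension, by quadrature.

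The resulting random variable is $O(1)$, and $I_-(1)$ is bounded below by a positive constant. By Hoeffding's inequality, polynomially many samples give all $\mathrm E_{P_-}f$ with $\deg f\le k$ to accuracy $n^{-L}$, with probability at least $0.99$.

Returning to the original coordinates multiplies errors by at most $n^{4k}$. Step 4 and (13) now give assertion 2. $\square$

### 6.6 The Main Result

**Proof of Theorem 2.** For part 1, fix $i$ and regard (1) as a linear system for the coefficients of $\partial_i\theta$. Its matrix is $(\mathrm E_p[\omega_ix^{\alpha+\beta}])_{|\alpha|,|\beta|\le m-1}$. By Lemma 2, its smallest eigenvalue is at least $1/\mathrm{poly}$.

Replace the moments by a $(k^*,\tau)$-table with a sufficiently small inverse polynomial $\tau$. The solution changes by at most $\mathrm{poly}\cdot\tau$. Read each coefficient of $\theta$ from one partial derivative in which it occurs. This gives $\|\hat\theta-\theta\|_\infty\le\mathrm{poly}\cdot\tau$, and hence $p_{\hat\theta}\in\mathcal E(d,2B)$. Lemma 1 yields $\|p_{\hat\theta}-p_\theta\|_{L^1}^2\le\mathrm{poly}\cdot\tau$. A sufficiently large $C$ proves part 1.

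For part 2, we first choose $\varepsilon_0$. Consider probability densities $e^{-P}$ on $\Omega^{2m}$ with $\deg P\le M$. If a sequence of them converges in $L^1$ to another one, the polynomials converge in measure on $[-1,1]^{2m}$. On a finite-dimensional space of polynomials this implies convergence of the coefficients.

The densities $\varphi_{\pm\delta}(\cdot\mid z)$ with $\|z\|_\infty\le2$ form a compact family. So there is $\varepsilon_0\in(0,\delta/2)$, depending only on the family, such that an $L^1$-distance of at most $4\varepsilon_0$ from one of them forces all coefficients to agree within $\delta/2$.

Suppose $\|p_{\hat\theta}-p_b\|_{L^1}\le\varepsilon_0$. The $L^1$-distance between the two conditional densities of $y$, given the other coordinates, has mean at most $2\varepsilon_0$ under $p_b$. By Proposition 1, it is at most $4\varepsilon_0$ at some value of these coordinates with $\|z\|_\infty\le2$.

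The monomial $y_1y_3\cdots y_{2m-1}$ has degree $m$, so fixing the other coordinates does not change its coefficient in $\hat\theta$. Its coefficient in $V_b$ is $-b\delta$. Therefore its coefficient in $\hat\theta$ has sign $-b$. The same conclusion is immediate if the coefficient error is at most $\varepsilon_0$.

Given a learner with exponent $C$, apply Proposition 1 with $L\ge c_0(C+1)$. Then $n^{c_0-L}\le(dB)^{-C}$. Run the learner on $T$, and declare $\phi$ satisfiable if this coefficient is negative. The answer is correct with probability at least $0.99\cdot\frac23=0.66$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ [11]. $\square$

## 7 Discussion

Polynomial exponential families have two critical moment orders. Order $m$ determines the density with polynomial stability. Order $k^*$ is the first at which the density can be found efficiently, unless $\mathrm{NP}=\mathrm{RP}$.

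The threshold has a simple form: $k^*=(r+1)+(m-1)$. Here $r+1$ is the degree of the first integration by parts identity in one variable, and $m-1$ further factors are needed to isolate an interaction of degree $m$. In particular, the extra orders that score matching spends on a base measure or on a boundary are necessary for every efficient algorithm.

The lower bound allows arbitrary errors within the tolerance of the table, and it lets $B$ grow polynomially with $d$, as in [14]. It does not decide the lowest order for constant $B$, or for unrounded empirical moments of a common sample.
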